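# Kernel Mean Embeddings of Blocks Simulate Every Short or Private Input-Based Learnware Specification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware specification should let a user find helpful models without seeing their training data. Could some other design do this far better than a kernel mean embedding? We answer the question for short or differentially private specifications computed from inputs alone. The input space is countable, and the loss class is any class of $[0,1]$-valued functions containing zero.

Suppose that such a specification lets a user with a recurring task choose between two models, for all input distributions. We prove that a kernel mean embedding of *blocks* of examples then does the same, with polynomially more examples and a constant-factor loss in accuracy. Given a public random seed, it yields a pure differentially private specification of $O(\log c)$ bits for a pool of $c$ models, at constant privacy and confidence. With polynomially many bits it also handles mixtures of tasks with an arbitrary unseen component, abstaining in expectation on little more than the unseen mass. The same conclusions follow from a short interactive protocol that tolerates small differences between tasks, provided the loss class has a square-root uniform convergence rate. The constructions are not claimed to be computationally efficient.

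## 1 Introduction

In the learnware paradigm [Zhou, 2016], providers upload trained models to a pool, each with a specification. Future users choose models by reading the specifications. Wu, Xu, Liu and Zhou [2020] formulated two requirements, *reusability* of the models and *inaccessibility* of the training data, and proposed the reduced kernel mean embedding (RKME) to meet both. They studied a user whose task equals a solved task (*task-recurrent*) or is a mixture of solved tasks (*instance-recurrent*).

Their guarantees require the loss of each model to lie in the reproducing kernel Hilbert space (RKHS). For mixtures they also require a non-degenerate pool and an accurate selector. Their paper closes by asking for other valid specifications, under weaker assumptions.

We study how much another specification could achieve. Take any encoder that turns a provider's inputs into $s$ bits, and any rule for reading those bits. The bits may contain raw examples, and they need not combine in any useful way when tasks are mixed. We assume only that the rule can choose between two providers in the task-recurrent case.

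This weak ability already forces a good kernel to exist. The kernel acts on blocks of $m$ examples, where $m$ is polynomial in $s$ and the original sample sizes. There is no further dependence on the input space or the loss class. The kernel then gives privacy, logarithmic length for recurring tasks, and a method for mixtures.

The difficulty is the polynomial dependence on $s$. The law of the specification is itself a mean embedding, but it has $2^s$ coordinates, and different tasks may be only about $2^{-s/2}$ apart in it. We replace this law by one of maximum entropy, subject to two soft constraints: it should pass the provider's own acceptance test, and it should resemble specifications of similar tasks. The square root of the new law is stable enough to serve as a feature vector.

Our main contributions are:

- We convert every valid short or private input-based specification into a block embedding at polynomial sample cost (Theorem 2 and Proposition 1).
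- We do the same for tolerant interactive protocols, given uniform convergence. The underlying Theorem 3 extends the reduction from protocols to Hilbert-space threshold maps of Andoni, Krauthgamer and Razenshteyn [2015] from norms to all metrics.
- We turn any block embedding into a pure differentially private specification for recurring tasks, mixtures and unseen tasks (Theorem 4). Neither a non-degenerate pool nor an accurate selector is assumed.
- We show that blocks are necessary, and that a polynomial cost in $s$ is unavoidable (Section 6).

We present background and the framework first, followed by the theory, related work, examples and a conclusion.

## 2 Background

Throughout, the input space $\mathcal X$ is countable. We write $P(\ell)=\mathbb E_{x\sim P}\,\ell(x)$, and $\widehat D$ for the empirical distribution of a tuple $D$.

### 2.1 Block Kernel Mean Embeddings

For a class $\mathcal F\subseteq[0,1]^{\mathcal X}$, let
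$$\Delta(P,Q)=\sup_{\ell\in\mathcal F}|P(\ell)-Q(\ell)|.$$
Let $\phi$ map $\mathcal X^m$ into the unit ball of a Hilbert space, and put
$$\Psi(P)=\mathbb E_{D\sim P^m}\,\phi(D).$$
This is the mean embedding of $P^m$ for the kernel $\langle\phi(D),\phi(D')\rangle$. We call it an **$(m,\tau,\varepsilon)$-embedding** for $\mathcal F$ if, for all $P,Q$,
$$\Delta(P,Q)>\varepsilon\quad\Longrightarrow\quad\|\Psi(P)-\Psi(Q)\|\ge\tau .$$
The usual kernel mean embedding is the case $m=1$.

### 2.2 Hellinger Distance and Entropy

For probability densities $p,q$, let $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Write $\langle t,p\rangle$ for the expectation of $t$ under $p$. If $0\le t\le1$, then
$$|\langle t,p\rangle-\langle t,q\rangle|\le \mathrm{TV}(p,q)\le h(p,q).\tag{1}$$

We will consider laws $p$ of a pair $(r,\sigma)$. The seed $r$ has a fixed distribution, and given $r$ the message $\sigma$ takes at most $2^s$ values. Let $H(p)\in[0,s]$ be the conditional entropy of $\sigma$ given $r$, in nats. With $\bar p=(p+q)/2$, the inequality $\mathrm{KL}\ge h^2$ gives
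$$H(\bar p)-\frac{H(p)+H(q)}2=\frac{\mathrm{KL}(p\|\bar p)+\mathrm{KL}(q\|\bar p)}2\ge \frac{h^2(p,q)}4.\tag{2}$$

Suppose $z\mapsto p_z$ is affine on a convex set, and $J(z)$ is $H(p_z)/\Lambda$ plus a concave function. If $z^*$ maximizes $J$, comparison with the midpoint of $z^*$ and $z$ gives
$$J(z^*)-J(z)\ge \frac{h^2(p_{z^*},p_z)}{2\Lambda}.\tag{3}$$

### 2.3 Stability and Privacy

Let $Y$ be a Hilbert-valued function of $b$ independent variables. The Efron–Stein inequality, applied coordinatewise, states that
$$\operatorname{Var}Y:=\mathbb E\|Y-\mathbb EY\|^2\le\sum_{j=1}^b\mathbb E\|Y-Y_j\|^2$$
whenever $Y_j$ does not depend on the $j$th variable. It also gives $\operatorname{Var}Y\le ba^2/2$ if changing one variable moves $Y$ by at most $a$.

An algorithm $A$ is **$(\alpha,\delta)$-differentially private** if
$$\Pr[A(S)\in E]\le e^\alpha\Pr[A(S')\in E]+\delta$$
for all events $E$ and all datasets $S,S'$ differing in one example [Dwork and Roth, 2014]. The case $\delta=0$ is *pure* privacy.

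## 3 Framework

### 3.1 Problem Formulation

There are $c$ providers. Provider $i$ has an input distribution $P_i$ and a black-box model $\widehat f_i$. Its loss against the global rule $f$ is
$$\ell_i(x)=L(\widehat f_i(x),f(x)).$$
The user has unlabeled examples from $P_t$ and does not know the functions $\ell_i$. Put $\varepsilon_0=\max_iP_i(\ell_i)$.

Wu et al. assume that each $\ell_i$ lies in an RKHS. We assume that it lies in a known but arbitrary class $\mathcal F\subseteq[0,1]^{\mathcal X}$. We require $0\in\mathcal F$, so a perfect model is allowed.

An **input-based scheme** has two measurable parts, which may use private coins and a public seed $r$ independent of the data:

- An encoder, common to all providers, maps $N$ independent inputs from $P_i$ to a specification $\sigma_i$.
- A selection rule maps the specifications and $n$ independent inputs from $P_t$ to an index $\hat\imath$.

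The scheme is **$\varepsilon$-valid** if, for $c=2$, all distributions $P_1,P_2$, all $\ell_1,\ell_2\in\mathcal F$ and each $P_t\in\{P_1,P_2\}$,
$$\Pr\big[P_t(\ell_{\hat\imath})\le\varepsilon_0+\varepsilon\big]\ge 3/4 .$$

It has **length $s$** if $\sigma_i\in\{0,1\}^s$, where $s\ge1$. The seed is not counted. An RKME stored with finite precision is a scheme of finite length. Privacy always refers to the pair $(r,\sigma_i)$; leakage from the uploaded model is a separate matter.

### 3.2 Upload Phase

Assume for now that we have an $(m,\tau,\varepsilon)$-embedding $\Psi$. Choose a privacy level $\alpha\in(0,1]$, a failure probability $\beta\in(0,1/2)$ and a shift allowance $R\ge0$. The main theorem uses $R=0$.

Choose a group size $k\ge 8m^2/(\beta\tau^2)$ and a test batch size $\bar n\ge k$. Set
$$\gamma=\frac{4m^2}{k\beta\tau^2}\le\frac12,\qquad \lambda=\frac{kR+\ln4}{1-\gamma},\qquad\theta=e^{-\lambda},\qquad\rho=\tanh\frac\alpha2,$$
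$$\bar s=\left\lceil\frac{8}{\theta^2\rho^2}\ln\left(\frac{2c}{\beta}\binom{\bar n}{k}\right)\right\rceil.\tag{4}$$

The seed consists of independent phases $u_1,\dots,u_{\bar s}$, uniform on $[0,2\pi]$, and independent centered Gaussian processes $\omega_1,\dots,\omega_{\bar s}$ on the Hilbert space, with covariance $2\lambda\tau^{-2}\langle v,v'\rangle$. For $G\in\mathcal X^k$, define
$$z_j(G)=\cos\big(\omega_j(\Psi(\widehat G))+u_j\big).$$

> **Algorithm 1: Upload**
>
> 1. Split $k\bar s$ inputs into disjoint groups $B_1,\dots,B_{\bar s}$ of size $k$.
> 2. Independently for each $j$, publish $+1$ with probability $(1+\rho z_j(B_j))/2$, and $-1$ otherwise.

### 3.3 Deployment Phase

Let $\sigma_{ij}$ be the $j$th sign published by provider $i$. A *group* is a set of $k$ positions in the test batch. Provider $i$ **accepts** a group $G$ if
$$T_i(G):=\frac{2}{\rho\bar s}\sum_{j=1}^{\bar s}\sigma_{ij}z_j(G)\ge3\theta .$$
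The user evaluates this condition herself.

> **Algorithm 2: Deployment**
>
> 1. Find a largest collection of disjoint groups, each accepted by some provider.
> 2. Assign each chosen group to the model of an accepting provider.
> 3. Abstain on the remaining points.

In the task-recurrent case we take $\bar n=k$, so at most one model is selected. Mixture weights are never estimated, and they need not be identifiable.

## 4 Theory

All constants hidden in $O(\cdot)$ below are absolute.

**Theorem 1 (Universality).** *In the setting of Section 3.1, let $0<\varepsilon\le1$ and suppose that one of the following holds.*

- **(A)** *There is an $\varepsilon$-valid scheme of length $s$ with sample sizes $N,n$.*
- **(B)** *There is an $\varepsilon$-valid scheme of any length that uses $N$ provider examples and is $(1,2^{-10}/N)$-differentially private.*
- **(C)** *For some $0<\eta\le\varepsilon$, two parties knowing $P$ and $Q$ respectively have an $s$-bit interactive protocol that accepts with probability at least $0.9$ if $\Delta(P,Q)\le\eta$, and at most $0.1$ if $\Delta(P,Q)>\varepsilon$. Moreover, for some $d\ge1$, we have $\mathbb E_{D\sim P^j}\Delta(\widehat D,P)\le\sqrt{d/j}$ for all $P,j$.*

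*Then $\mathcal F$ has an $(m,1/8,3\varepsilon)$-embedding, where respectively*
$$m=O\big(s^2(N+n)^2\big),\qquad m=O(N^2),\qquad m=O(s^2d/\eta^2).$$

*For any $c\ge1$, $\alpha\in(0,1]$ and $\beta\in(0,1/2)$, put*
$$k=\big\lceil512m^2/\beta+2\varepsilon^{-2}\ln(ec/\beta)\big\rceil.$$
*With a public seed, Algorithms 1 and 2 give $(\alpha,0)$-differentially private specifications that use $k$ provider examples per bit and have the following guarantees.*

1. ***Task-recurrent.*** *Use $O(\alpha^{-2}\log(c/\beta))$ bits and $k$ test points. If $P_t\in\{P_1,\dots,P_c\}$, then with probability at least $1-4\beta$ a model is selected and its loss on $P_t$ is at most $\varepsilon_0+5\varepsilon$.*
2. ***Instance-recurrent, with unseen tasks.*** *Use $O(\alpha^{-2}k\log(c/\beta))$ bits and $\lceil c/\beta\rceil k$ test points. For every $P_t$, with probability at least $1-\beta$, each assigned group has average loss at most $\varepsilon_0+4\varepsilon$. If $P_t=w_0Q_0+\sum_{i\ge1}w_iP_i$ is a mixture with $Q_0$ arbitrary, the expected fraction of abstentions is at most $w_0+3\beta$.*

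For $c=2$, $\alpha=1$ and $\beta=1/16$, the first guarantee gives a $5\varepsilon$-valid scheme that is both private and of constant length. Thus short specifications, private specifications and block embeddings are equivalent, up to polynomial factors in resources and constant factors in accuracy. Each is enough to handle mixtures.

### 4.1 Task-recurrent: From a Specification to a Kernel

Fix an $\varepsilon$-valid scheme and put $K=N+n$. Let $p_P$ be the law of $(r,\sigma)$ when the provider samples from $P$. We first turn the selection rule into a test of a single specification.

**Lemma 1.** *There are functions $t_Z(r,\sigma)\in[0,1]$, indexed by $Z\in\mathcal X^K$, such that $t_Q:=\mathbb E_{Z\sim Q^K}t_Z$ satisfies*
$$\langle t_Q,p_Q\rangle=\tfrac12,$$
$$\langle t_Q,p_P\rangle\le\tfrac14\quad\text{if }Q(\ell)>P(\ell)+\varepsilon\text{ for some }\ell\in\mathcal F .$$

*Proof.* Encode the first $N$ points of $Z$ with seed $r$. Present the result and $\sigma$ to the selection rule in uniformly random order, using the last $n$ points as test data. Let $t_Z(r,\sigma)$ be the probability that the position of $\sigma$ is selected.

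If both specifications come from $Q$, symmetry gives probability $1/2$. For the second claim, apply validity in both orders to the providers $(P,\ell)$ and $(Q,0)$, with $P_t=Q$. Here $\varepsilon_0=P(\ell)$, so selecting $(P,\ell)$ is a failure. ∎

Validity also forces uniform convergence at the single scale $\varepsilon$.

**Lemma 2.** *Let $M=128000K^2$. For every $P$,*
$$\Pr_{Z\sim P^M}\big[\Delta(\widehat Z,P)>\varepsilon\big]\le1/2000 .$$

*Proof.* Consider $\langle t_P,p_{\widehat Z}\rangle$ and $\langle t_{\widehat Z},p_P\rangle$. Each averages a $[0,1]$-valued function over at most $K$ positions of $Z$, drawn with replacement. Given distinct positions, its expectation is $1/2$. So each has mean at least $1/2-K^2/(2M)\ge3/8$.

Changing one point moves either quantity by at most $K/M$, so each has variance at most $K^2/(2M)$. If $\Delta(\widehat Z,P)>\varepsilon$, Lemma 1 makes one of them at most $1/4$. By Chebyshev's inequality this has probability at most $64K^2/M$. ∎

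Both constructions in this subsection assign a law $q_D$ to each dataset $D$ and use the feature map $\phi(D)=\sqrt{q_D}$. Suppose that $\operatorname{Var}\phi(D)\le v^2$ under every $P^m$. For independent $D\sim P^m$ and $D'\sim Q^m$, (1) and the triangle inequality give
$$\mathbb E\langle t_Q,q_{D'}\rangle-\mathbb E\langle t_Q,q_D\rangle\le\mathbb E\,h(q_D,q_{D'})\le\|\Psi(P)-\Psi(Q)\|+2v.\tag{5}$$

**Theorem 2 (Short specifications).** *An $\varepsilon$-valid scheme of length $s$ yields an $(m,1/8,3\varepsilon)$-embedding with $m=O(s^2(N+n)^2)$.*

*Proof.* **Construction.** Take $M$ from Lemma 2. For $Z\in\mathcal X^M$, let $t_Z$ use the first $K$ points of $Z$. Define
$$\mathcal C(Z)=\operatorname{conv}\{p_{P'}:\Delta(P',\widehat Z)\le\varepsilon\},\qquad \operatorname{dist}(p,Z)=\inf_{q\in\mathcal C(Z)}\mathrm{TV}(p,q),$$
$$u(p,Z)=\langle t_Z,p\rangle-19\operatorname{dist}(p,Z).$$
The set $\mathcal C(Z)$ is nonempty and convex. Hence $u(\cdot,Z)$ is concave, and by (1) it is $20$-Lipschitz in $h$.

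Put $\Lambda=100s$, $b=(1200\Lambda)^2$ and $m=bM$. Split $D\in\mathcal X^m$ into $Z_1,\dots,Z_b$. Among all laws of $(r,\sigma)$ with the given seed marginal, let $q_D$ maximize
$$J_D(p)=\frac{H(p)}\Lambda+\frac1b\sum_{j=1}^bu(p,Z_j).$$
By (2), every maximizing sequence is Cauchy in $h$. The set of laws is complete and $J_D$ is continuous, so the maximizer exists and is unique.

**Stability.** Let $D^{(j)}$ differ from $D$ only in $Z_j$, and write $a=h(q_D,q_{D^{(j)}})$. Apply (3) to both objectives and add. All common terms cancel, leaving $a^2/\Lambda\le40a/b$. Thus
$$h(q_D,q_{D^{(j)}})\le40\Lambda/b.\tag{6}$$
By Efron–Stein, $\operatorname{Var}\sqrt{q_D}\le800\Lambda^2/b<(1/40)^2$.

**Performance on fresh data.** Let $D\sim P^m$ and $Z\sim P^M$ be independent. Whenever $\Delta(\widehat Z,P)\le\varepsilon$, we have $p_P\in\mathcal C(Z)$. Lemmas 1 and 2 therefore give
$$\mathbb E\,u(p_P,Z)\ge\tfrac12-\tfrac{19}{2000}\ge0.49 .$$
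Since $J_D(q_D)\ge J_D(p_P)$ and $0\le H/\Lambda\le0.01$,
$$\frac1b\sum_j\mathbb E\,u(q_D,Z_j)\ge0.48 .$$
Now let $D^{(j)}$ be $D$ with $Z_j$ replaced by $Z$. The pairs $(D^{(j)},Z_j)$ and $(D,Z)$ have the same law. By (6),
$$\mathbb E\,u(q_D,Z)\ge0.48-800\Lambda/b\ge0.47.$$
As $\langle t_Z,q_D\rangle\le1$ and $\operatorname{dist}\ge0$, it follows that
$$\mathbb E\langle t_P,q_D\rangle\ge0.47,\qquad\mathbb E\operatorname{dist}(q_D,Z)\le0.53/19<0.028.\tag{7}$$

**Separation.** Let $\Delta(P,Q)>3\varepsilon$. After exchanging $P$ and $Q$ if necessary, $Q(\ell)>P(\ell)+3\varepsilon$ for some $\ell\in\mathcal F$.

Suppose $\Delta(\widehat Z,P)\le\varepsilon$. Then every $P'$ in the definition of $\mathcal C(Z)$ satisfies $Q(\ell)>P'(\ell)+\varepsilon$. By Lemma 1 and linearity, $\langle t_Q,\cdot\rangle\le1/4$ on $\mathcal C(Z)$. Hence (1), Lemma 2 and (7) give
$$\mathbb E\langle t_Q,q_D\rangle\le\tfrac14+0.028+\tfrac1{2000}<0.28 .$$
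For $D'\sim Q^m$, (7) gives $\mathbb E\langle t_Q,q_{D'}\rangle\ge0.47$. By (5),
$$\|\Psi(P)-\Psi(Q)\|\ge0.19-0.05>1/8.\qquad∎$$

For private specifications, subsampling supplies the stability.

**Proposition 1 (Private specifications).** *An $\varepsilon$-valid scheme that is $(1,\delta)$-differentially private with $\delta\le2^{-10}/N$ yields an $(m,1/8,\varepsilon)$-embedding with $m=\lceil2^{10}e^2N^2\rceil$.*

*Proof.* Let $q_D$ be the law of $(r,\sigma)$ when the encoder is run on a uniformly random ordered $N$-tuple of distinct positions of $D$. There are countably many datasets, so all these laws have densities with respect to one measure. Under $P^m$ we have $\mathbb Eq_D=p_P$.

Fix a position $j$ and put $w=N/m$. Write $q_D=(1-w)q_0+wq_1$, according to whether $j$ is unused or used. The law $q_0$ does not depend on the $j$th point.

Replacing position $j$ by a uniformly random unused position couples the two cases with neighboring datasets. Thus $q_1(E)\le e\,q_0(E)+\delta$ for every event $E$. So $q_1'=\min(q_1,eq_0)$ satisfies $\|q_1-q_1'\|_1\le\delta$.

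Put $q'=(1-w)q_0+wq_1'$. Then $\|\sqrt{q_D}-\sqrt{q'}\|_2\le\sqrt{w\delta}$. Also $|q'-q_0|\le ew\,q_0$, which gives $\|\sqrt{q'}-\sqrt{q_0}\|_2\le ew$. By Efron–Stein,
$$\operatorname{Var}\sqrt{q_D}\le2m(w\delta+e^2w^2)=2N\delta+2e^2N^2/m\le2^{-8}.$$
If $\Delta(P,Q)>\varepsilon$, then Lemma 1 and (5), with $P,Q$ suitably ordered, give $\|\Psi(P)-\Psi(Q)\|\ge1/4-2/16=1/8$. ∎

### 4.2 From an Interactive Protocol to a Kernel

A provider who stays online could exchange many messages with the user. To simulate this, we replace entropy maximization by a zero-sum game. The result holds in every pseudometric space. Protocols may use public and private coins, and their answer is determined by the public seed and the transcript.

**Theorem 3 (Interactive protocols).** *Let $(\mathcal T,\Delta)$ be a pseudometric space, $s\ge1$ and $0<\eta\le\varepsilon$. Suppose a protocol exchanging at most $s$ bits accepts $(x,y)$ with probability at least $0.9$ if $\Delta(x,y)\le\eta$, and at most $0.1$ if $\Delta(x,y)>\varepsilon$. Then there is a map $\Gamma$ into the unit sphere of a Hilbert space such that*
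$$\|\Gamma(x)-\Gamma(y)\|^2\le6400\,s\,\Delta(x,y)/\eta\quad\text{for all }x,y,$$
$$\|\Gamma(x)-\Gamma(y)\|\ge1/2\quad\text{if }\Delta(x,y)>\varepsilon+\eta .$$

*Proof.* The conclusions and positive semidefiniteness are closed conditions on a Gram matrix in $[-1,1]^{\mathcal T\times\mathcal T}$, each involving finitely many entries. By compactness we may assume that $\mathcal T$ is finite.

**The game.** By the rectangle property of protocols, the probability of a transcript $\sigma$ given $r$ factors as $a_x(r,\sigma)b_y(r,\sigma)$, with both factors in $[0,1]$. For distributions $\mu,\nu$ on $\mathcal T$, let $a_\mu,b_\nu$ be the averaged factors. Independent inputs from $\mu$ and $\nu$ give the transcript law $p_{\mu\nu}=a_\mu b_\nu$. Define
$$H_A=\langle-\ln a_\mu,p_{\mu\nu}\rangle,\qquad H_B=\langle-\ln b_\nu,p_{\mu\nu}\rangle.$$
These are nonnegative and sum to $H(p_{\mu\nu})\le s$. Moreover $H_B$ is affine in $\mu$, and $H_A$ is affine in $\nu$.

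For each $x\in\mathcal T$, put
$$g_x(\mu)=\mathbb E_{z\sim\mu}\min\{1,2\Delta(z,x)/\eta\},$$
$$V_x(\mu,\nu)=H_A-H_B-200s\,g_x(\mu)+200s\,g_x(\nu).$$
Since $H_A-H_B=H-2H_B=2H_A-H$, this continuous function is concave in $\mu$ and convex in $\nu$. By the minimax theorem it has a saddle point $(\mu_x,\nu_x)$, where $\mu_x$ maximizes and $\nu_x$ minimizes. Set $\Gamma(x)=\sqrt{p_{\mu_x\nu_x}}$.

**Upper bound.** Everywhere, $|V_x-V_y|\le800s\,\Delta(x,y)/\eta$. Therefore
$$\big[V_x(\mu_x,\nu_y)-V_x(\mu_y,\nu_x)\big]+\big[V_y(\mu_y,\nu_x)-V_y(\mu_x,\nu_y)\big]\le1600s\,\Delta(x,y)/\eta .$$
By the saddle inequalities and (3) with $\Lambda=1$, the two brackets are at least, respectively,
$$V_x(\mu_x,\nu_x)-V_x(\mu_y,\nu_x)\ge\tfrac12h^2(p_{\mu_x\nu_x},p_{\mu_y\nu_x}),$$
$$V_y(\mu_y,\nu_x)-V_y(\mu_y,\nu_y)\ge\tfrac12h^2(p_{\mu_y\nu_x},p_{\mu_y\nu_y}).$$
By the triangle inequality, $\|\Gamma(x)-\Gamma(y)\|^2$ is at most four times the sum of the brackets. This is the upper bound.

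**Lower bound.** Compare each player's strategy with the point mass at $x$. Since $|H_A-H_B|\le s$, we get $g_x(\mu_x),g_x(\nu_x)\le0.01$. Thus each strategy puts mass at least $0.99$ within distance $\eta/2$ of $x$.

It follows that $p_{\mu_x\nu_x}$ accepts with probability at least $0.88$. If $\Delta(x,y)>\varepsilon+\eta$, then $p_{\mu_x\nu_y}$ accepts with probability at most $0.12$. By (1), their Hellinger distance is at least $0.76$.

Write $a,a',b,b'$ for $a_{\mu_x},a_{\mu_y},b_{\nu_x},b_{\nu_y}$. Integrating $(a+a')\sqrt{bb'}\ge2\sqrt{aba'b'}$ gives the inequality of Bar-Yossef et al. [2004]:
$$h^2(ab,ab')+h^2(a'b,a'b')\le2h^2(ab,a'b').$$
Hence $\|\Gamma(x)-\Gamma(y)\|^2\ge0.76^2/2>1/4$. ∎

A constant number of random hyperplane signs [Charikar, 2002] distinguishes unit vectors at distance at most $1/10$ from those at distance at least $1/2$. So in every metric space, an $s$-bit interactive protocol with approximation factor $\varepsilon/\eta$ gives a constant-size sketch with approximation factor $O(s\varepsilon/\eta)$.

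### 4.3 Instance-recurrent: From a Kernel to Model Reuse

Let $\mathrm{kl}$ denote binary relative entropy, and define
$$U(a,R)=\max\{q\in[a,1]:\mathrm{kl}(q\|a)\le R\}.$$
Pinsker's inequality gives $U(a,R)\le a+\sqrt{R/2}$.

**Theorem 4 (Private deployment).** *Run Algorithms 1 and 2 with an $(m,\tau,\varepsilon)$-embedding and the parameters of Section 3.2. Assume that the test batch is independent of the seed and of the providers' data and coins.*

1. *Each specification is $(\alpha,0)$-differentially private for every value of the seed.*
2. *For every test batch, with probability at least $1-\beta$, every provider $i$ and every group $G$ that it accepts satisfy*
$$\widehat G(\ell_i)\le U\big(P_i(\ell_i),\lambda/k\big)+\varepsilon .$$
3. *If $\mathrm{KL}(Q\|P_i)\le R$, a group with law $Q^k$ is accepted by provider $i$ with probability at least $1-2\beta$.*
4. *Suppose the batch is drawn independently from $w_0Q_0+\sum_{i=1}^cw_iQ_i$, where $Q_0$ is arbitrary and $\mathrm{KL}(Q_i\|P_i)\le R$ for $i\ge1$. Then the expected fraction of abstentions is at most $w_0+2\beta+ck/\bar n$.*

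*Proof.* **Privacy.** One example affects only one sign. Each value of that sign has probability between $(1-\rho)/2$ and $(1+\rho)/2$, and the ratio of these bounds is $e^\alpha$.

**Estimation.** Averaging over the phase and then the Gaussian process gives
$$2\,\mathbb E[z_j(B)z_j(G)]=\exp\big(-\lambda\tau^{-2}\|\Psi(\widehat B)-\Psi(\widehat G)\|^2\big)=:\kappa(B,G).$$
For fixed $G$, the statistic $T_i(G)$ thus averages $\bar s$ independent terms in $[-2/\rho,2/\rho]$, with mean
$$\overline T_i(G)=\mathbb E_{B\sim P_i^k}\,\kappa(B,G).$$
Hoeffding's inequality bounds the probability of an error above $\theta$ by $2e^{-\bar s\theta^2\rho^2/8}$. By (4) and a union bound, with probability at least $1-\beta$,
$$|T_i(G)-\overline T_i(G)|\le\theta\quad\text{for all providers }i\text{ and groups }G.\tag{8}$$

**Loss.** Assume (8), and let $i$ accept $G$. Then $\overline T_i(G)\ge2\theta$. The embedding property gives $\kappa(B,G)\le\theta$ whenever $\Delta(\widehat B,\widehat G)>\varepsilon$. Since $\kappa\le1$,
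$$\Pr_{B\sim P_i^k}\big[\widehat B(\ell_i)\ge\widehat G(\ell_i)-\varepsilon\big]\ge\theta=e^{-\lambda}.$$
Put $q=\widehat G(\ell_i)-\varepsilon$. If $q\le P_i(\ell_i)$, part 2 is immediate. Otherwise the Chernoff–Hoeffding bound makes this probability at most $e^{-k\,\mathrm{kl}(q\|P_i(\ell_i))}$. Hence $q\le U(P_i(\ell_i),\lambda/k)$.

**Acceptance.** Changing one point of $G$ changes $\widehat G^{\,m}$ by at most $m/k$ in total variation. It therefore moves $\Psi(\widehat G)$ by at most $2m/k$. For independent $B,G\sim Q^k$, Efron–Stein gives
$$\mathbb E\|\Psi(\widehat B)-\Psi(\widehat G)\|^2\le4m^2/k=\beta\gamma\tau^2 .$$
By Markov's inequality, with probability at least $1-\beta$ over $G$, the expectation over $B$ alone is at most $\gamma\tau^2$. For such $G$, the Gibbs variational inequality gives
$$\ln\overline T_i(G)\ge\mathbb E_{B\sim Q^k}\ln\kappa(B,G)-k\,\mathrm{KL}(Q\|P_i)\ge-\gamma\lambda-kR=\ln(4\theta).$$
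Together with (8), this proves part 3.

**Coverage.** Reveal the mixture component of each test point. For every $i\ge1$, split the positions from component $i$ into consecutive groups of size $k$, leaving fewer than $k$ unused. Given the component labels, each such group has law $Q_i^k$. By part 3 it is rejected by provider $i$ with probability at most $2\beta$.

The accepted groups form a feasible collection, so Algorithm 2 covers at least as many points as they do. The expected number left over is at most $w_0\bar n+ck+2\beta\bar n$. ∎

For $R>0$, even the recurring components may be shifted. As $k$ grows, $\lambda/k\to R$, and $U(a,R)$ is exactly the largest value that a $0$–$1$ loss of mean $a$ can reach under such a shift. However, the length (4) grows exponentially in $kR$. Our polynomial bounds concern $R=0$.

### 4.4 Proof of Theorem 1

Theorem 2 and Proposition 1 give the embedding in cases (A) and (B).

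In case (C), apply Theorem 3 to the space of distributions. Set $\phi(D)=\Gamma(\widehat D)$ and $m=\lceil d(409600s/\eta)^2\rceil$. Then
$$\mathbb E\|\Gamma(\widehat D)-\Gamma(P)\|^2\le6400s\sqrt{d/m}\,/\eta\le1/64,$$
so $\|\Psi(P)-\Gamma(P)\|\le1/8$. Pairs with $\Delta>2\varepsilon$ are therefore separated by at least $1/4$.

Now apply Theorem 4 at scale $3\varepsilon$, with $\tau=1/8$ and $R=0$. We have $\lambda\le2\ln4<3$, $\theta\ge1/16$ and $\rho\ge\alpha/3$. Since $k\ge2/\varepsilon^2$, we also have $U(a,\lambda/k)\le a+\varepsilon$. Thus, with probability at least $1-\beta$, every accepted group has loss at most $\varepsilon_0+4\varepsilon$ under each accepting provider's model.

For the first guarantee take $\bar n=k$. Formula (4) gives the stated length. The matching provider accepts the test group $G$ with probability at least $1-2\beta$. By Hoeffding's inequality, $P_t(\ell_i)\le\widehat G(\ell_i)+\varepsilon$ for all $i$, except with probability $ce^{-2k\varepsilon^2}\le\beta$. A union bound gives the claim.

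For the second guarantee take $\bar n=\lceil c/\beta\rceil k$. The length follows from $\binom{\bar n}k\le(e\lceil c/\beta\rceil)^k$, and the abstention bound from part 4 of Theorem 4. ∎

## 5 Related Work

**Learnware.** The two-phase framework and both recurrence assumptions are due to Wu et al. [2020]. Zhang et al. [2021] handle unseen tasks with RKME through mixture proportion estimation. Lei et al. [2024] analyze the resistance of RKME to disclosure and inference attacks, and a later work bounds its inversion risk [ICML, 2026]. These results concern one construction, whereas Theorem 1 starts from an arbitrary short or private input-based scheme. Mansour et al. [2008] combine models for mixtures using source densities. Goldwasser et al. [2020] obtain guarantees with abstention on arbitrary test points, using labeled source examples.

**Sketching and embedding.** The closest predecessor of our universality results is the theorem of Andoni, Krauthgamer and Razenshteyn [2015] that sketchable norms embed into $\ell_{1-\epsilon}$. Its first stage turns a protocol into a threshold map to Hilbert space, with the same factor $s$ as in Theorem 3. That argument adds inputs with random signs and so needs a normed space. Our game argument needs only the triangle inequality. Khot and Naor [2019] showed that the stronger bi-Lipschitz conclusion fails for general metrics.

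Theorem 2 does not follow directly from either metric result, because a valid scheme need only recognize *equal* tasks and may reject arbitrarily close ones. Two-party testing of distributions in total variation was studied by Andoni, Malkin and Nosatzki [2019]. Haghifam et al. [2026] privately test whether two labeled datasets fit one classifier. For that different task, they show that interaction can help exponentially.

**Privacy and stability.** Private synthetic data gives specifications whose sample cost depends on $\log|\mathcal X|$ [Blum et al., 2013] or on the primal and dual Littlestone dimensions [Ghazi et al., 2021]. Our conversion depends only on the resources of the given scheme. Feldman and Xiao [2015] relate pure private learning to one-way communication. Proposition 1 is a Hellinger version of the known passage from privacy to replicability [Bun et al., 2023].

Several tools are borrowed. The stability step in Theorem 2 follows Bousquet and Elisseeff [2002]. The regularizer in Theorem 3 is related to the dilated entropy of Hoda et al. [2010]. Algorithm 1 combines random Fourier features [Rahimi and Recht, 2007], kernels on embeddings [Muandet et al., 2012] and randomized response. Private release of ordinary mean embeddings appears in Balog et al. [2018].

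## 6 Examples

Two examples below use the *raw-sample scheme*. Each provider uploads its inputs, and the user selects the empirical distribution closest to her own in $\Delta$. By the triangle inequality, this scheme is $\varepsilon$-valid once every empirical distribution is within $\varepsilon/4$ of its source with probability at least $11/12$.

### 6.1 RKHS Losses and Finite-Precision Models

Suppose that the losses have RKHS norm at most $B$, for a kernel bounded by one. The ordinary mean embedding is then a $(1,\varepsilon/B,\varepsilon)$-embedding. Theorem 4 applies directly, even when the providers' distributions overlap or their embeddings are linearly dependent.

Suppose instead that inputs have $b$ bits and $|\mathcal F|\le2^p$. This covers models and global rules given by finite-precision networks, with any $[0,1]$-valued loss. The raw-sample scheme has $N=n=O(p/\varepsilon^2)$ and $s=Nb$. Theorem 1 replaces it by a private specification with sample cost polynomial in $p$ and $b$. In the task-recurrent case its length depends on neither.

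### 6.2 Blocks Are Necessary

**Proposition 2.** *Let $\mathcal X=\mathbb F_q^2$, and let $\mathcal F$ consist of zero and the indicators of graphs of affine functions. For $0<\varepsilon<1/2$, there is an $\varepsilon$-valid scheme with $N=n=O(\varepsilon^{-2})$ and $s=O(\varepsilon^{-2}\log q)$. However, every $(1,\tau,\varepsilon)$-embedding has $\tau\le q^{-1/2}$.*

*Proof.* The class has VC dimension at most two, so the raw-sample scheme works.

Let $g$ be a uniformly random affine function. Let $P_g$ be uniform on its graph, and let $P$ be uniform on $\mathcal X$. The values $g(x)$ are uniform and pairwise independent. Hence $\Psi(P_g)=q^{-1}\sum_x\phi(x,g(x))$ has mean $\Psi(P)$ and variance at most $1/q$. But $\Delta(P_g,P)\ge1-1/q>\varepsilon$ for every $g$. ∎

At fixed accuracy, every kernel on single examples thus has resolution exponentially small in $s$. Theorem 2 gives constant resolution with blocks of size $O(\log^2q)$.

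### 6.3 A Polynomial Cost Is Necessary

**Proposition 3.** *Let $\mathcal X=\{0,1\}^d$ with $d\ge2$, and let $\mathcal F$ consist of zero and the coordinate functions. For fixed $0<\varepsilon<1/2$, there is an $\varepsilon$-valid scheme with $s=O(d)$ and $N=n=O(\log d)$. However, every $(m,\tau,\varepsilon)$-embedding has $m\ge3d\tau^2/4$.*

*Proof.* For the scheme, upload the rounded empirical means and select the closest vector in maximum norm.

Let $P_y$ be the product distribution with mean $y\in[1/4,3/4]^d$. The $d$ score functions of $P_y^m$ are orthogonal, and each has variance at most $16m/3$. Bessel's inequality gives
$$\sum_{j=1}^d\|\partial_j\Psi(P_y)\|^2\le16m/3 .$$
Averaging over $j$ and $y$, we find an axis-parallel segment of length $1/2$ on which the mean squared derivative is at most $16m/(3d)$. Its endpoints have $\Delta=1/2$ and squared embedding distance at most $4m/(3d)$. ∎

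By Proposition 1, any scheme satisfying (B) for this class needs $N=\Omega(\sqrt d)$. This agrees with the fingerprinting bound for releasing marginals [Bun et al., 2014]. The sample cost in Theorem 1 must therefore grow as a power of $s$.

## 7 Conclusion

For bounded losses and input-based specifications, kernel mean embeddings of blocks match every short or private design up to polynomial sample cost. The ability to choose between two models already yields pure privacy, logarithmic length for recurring tasks, and reuse on mixtures with unseen components.

Several questions remain open. The best exponent of $s$ in the block size lies between one and two. We do not know whether interactive protocols can be simulated without tolerance, or whether polynomial length suffices under a fixed positive shift. Finally, computing the kernel and packing the groups may take exponential time or more, and efficient versions for particular model classes would be valuable.
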